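# A Short Proof of the Kanamori–Takeda Bound on the Worst-Case Violation of Sampled Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sampled convex program keeps finitely many randomly drawn constraints of a robust convex program. Kanamori and Takeda showed that, with high confidence, its solution violates the original constraints both rarely and by a small amount. They sample uniformly from a compact set that is star-shaped with respect to a ball, and their constraints are uniformly Lipschitz in the uncertain parameter. We give a short proof in the same setting and with the same sample size. As usual, the solution is assumed to exist, to be measurable, and to be unique or selected by a fixed convex tie-break rule. A single dilation replaces the geometric part of the original proof, and Helly's theorem is the only quoted result. A second short argument recovers the original explicit constants.

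**Key words.** Sampled Convex Programs, Worst-Case Violation, Violation Probability, Star-Shaped Set, Dilation.

## 1 Introduction

An uncertain convex program has constraints $f(x,u)\le 0$ that depend on an unknown parameter $u\in\mathcal U$. A robust convex program (RCP) enforces all of them [2], which is often computationally hard. A sampled convex program (SCP) enforces only $N$ of them, drawn at random. Calafiore and Campi [4, 5] found how large $N$ should be for the solution to violate only a small fraction of the constraints. Sharper estimates of this fraction are given in [3, 6].

Kanamori and Takeda [8] bounded the size of the violation as well. Their main result, Theorem 2.5 of [8], converts the estimate of Calafiore and Campi into a bound on $\max_u f(x,u)$. The conversion needs a lower bound on the probability that $f(x,u)$ is close to its maximum. Most of their work goes into this lower bound, Lemma 2.4 of [8]. Its proof uses an integral formula for the intersection of two balls, an auxiliary ball with a free parameter, and an estimate of how far a cone extends inside a union of two convex sets. Throughout, we refer to the report [8]. The journal version [9] also covers unbounded uncertainty sets, which we do not consider.

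Mohajerin Esfahani, Sutter and Lygeros [11] extended the conversion to metric spaces, and Wang and Jungers [13] improved the resulting bounds on optimal values. In both papers, a lower bound on the probability of balls is a hypothesis. For star-shaped sets, [11] refers back to Kanamori and Takeda.

We prove the theorem and the lemma under the hypotheses of [8] (Assumption 2.3 below), with the conventions on the solution stated in Section 2. The lemma needs none of the constructions above. If we shrink the ball about which $\mathcal U$ is star-shaped towards a maximizer of $f(x,\cdot)$, its image stays in $\mathcal U$, consists of near-maximizers, and has a known volume.

This dilation is familiar for convex domains in random search; see Zabinsky and Smith [15] and Malherbe and Vayatis [10]. The observation here is that it also settles the star-shaped case required in [8]. The probabilistic part of our proof is not new, and is included so that nothing is hidden in a citation. It combines the argument of [4], an instance of the Littlestone–Warmuth compression argument [7], with a binomial estimate of the kind used in [1]. The conversion step follows [8] and [11, Lemma 3.2].

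Section 2 and Section 3.1 contain the complete proof. Section 3.2 recovers the explicit constants of [8], and Section 4 treats the particular uncertainty sets studied there. Section 5 compares the bounds numerically, and Section 6 concludes.

## 2 Worst-case Violation for General Uncertainty Sets

Let $\mathcal X\subset\mathbb R^m$ be convex, let $\mathcal U\subset\mathbb R^d$, and let $f:\mathcal X\times\mathcal U\to\mathbb R$ be convex in $x$. Given independent samples $u_1,\dots,u_N$ from a distribution $P$ on $\mathcal U$, consider

$$
(SCP_N)\qquad \min_{x\in\mathcal X}\ c^\top x\quad\text{s.t.}\quad f(x,u_i)\le 0,\quad i=1,\dots,N .
$$

Ties are broken by a fixed rule, as in [5]. Choose convex functions $g_1,\dots,g_j$ on $\mathcal X$, possibly none. Write $x\prec y$ if the vector

$$
(c^\top x,\ g_1(x),\dots,g_j(x),\ x_1,\dots,x_m)
$$

is lexicographically smaller than the corresponding vector for $y$. This is a total order. Each set $\{x\in\mathcal X:x\prec y\}$ is convex, because every entry of the vector is convex in $x$.

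The solution $\hat x_N$ is the $\prec$-least feasible point, and we assume that it exists almost surely. This covers a unique optimal solution, and also the optimal solution of least norm. Following common practice, we assume that $f$ and the solution maps of the sampled programs are measurable; see [11, Section 3.3] for sufficient conditions.

**Definition 2.1.** The *violation probability* of $x\in\mathcal X$ is $V(x)=P\{u:f(x,u)>0\}$.

**Theorem 2.2 (Calafiore and Campi [4]).** *Let $\epsilon,\eta\in(0,1)$ and*

$$
N\ \ge\ N(\epsilon,\eta):=\frac2\epsilon\log\frac1\eta+2m+\frac{2m}\epsilon\log\frac2\epsilon .
$$

*Then $P^N\{V(\hat x_N)>\epsilon\}\le\eta$.*

*Proof.* Helly's theorem [12, Theorem 21.6] says that if finitely many convex subsets of $\mathbb R^m$ have no common point, then some $m+1$ or fewer of them have none. Apply it to the sets

$$
\{x\in\mathcal X:x\prec\hat x_N\},\qquad \{x\in\mathcal X:f(x,u_i)\le0\}\quad(i=1,\dots,N).
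$$

The resulting subfamily includes the first set, since $\hat x_N$ lies in all the others. Hence $\hat x_N=x_I$ for some set $I$ of $m$ indices, where $x_I$ denotes the $\prec$-least point satisfying the constraints indexed by $I$.

Fix $I$ and condition on $(u_i)_{i\in I}$. If $x_I$ exists and $V(x_I)>\epsilon$, then $x_I$ satisfies the other $N-m$ constraints with probability at most $(1-\epsilon)^{N-m}$. Summing over $I$ gives

$$
P^N\{V(\hat x_N)>\epsilon\}\le\binom Nm(1-\epsilon)^{N-m}\le\Big(\frac2\epsilon\Big)^m\Big(1-\frac\epsilon2\Big)^N\le\Big(\frac2\epsilon\Big)^m e^{-\epsilon N/2}\le\eta .
$$

The second inequality holds because $\binom Nm(\frac\epsilon2)^m(1-\epsilon)^{N-m}$ is one term in the expansion of $(\frac\epsilon2+(1-\epsilon))^N$. ■

To control the size of the violation, we use the hypotheses of [8]. Let $S(y,s)$ denote the closed Euclidean ball with center $y$ and radius $s$.

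**Assumption 2.3.**

(a) $\mathcal U$ is compact, and there is a ball $S=S(z,r)$ with $r>0$ such that $\operatorname{conv}(\{u\}\cup S)\subset\mathcal U$ for every $u\in\mathcal U$.

(b) There is $L>0$ such that $|f(x,u)-f(x,v)|\le L\|u-v\|$ for all $x\in\mathcal X$ and $u,v\in\mathcal U$.

Let $R$ be any upper bound on the diameter of $\mathcal U$. Define the worst-case violation and the tail probability by

$$
\bar f(x)=\max_{u\in\mathcal U}f(x,u),\qquad p(\delta,x)=P\{u:f(x,u)>\bar f(x)-\delta\}.
$$

A nondecreasing function $q\ge0$ on $[0,B]$ is a *uniform lower bound* if $q(\delta)\le p(\delta,x)$ for all $\delta\in[0,B]$ and $x\in\mathcal X$. For $\epsilon<q(B)$ we put

$$
q^{-1}(\epsilon)=\inf\{\delta\in[0,B]:q(\delta)>\epsilon\}.
$$

This is the ordinary inverse when $q$ is strictly increasing and takes the value $\epsilon$.

**Lemma 2.4.** *Suppose that Assumption 2.3 holds and $P$ is uniform on $\mathcal U$. Put $\kappa=1$ if $\mathcal U$ is convex, and $\kappa=\operatorname{Vol}(S)/\operatorname{Vol}(\mathcal U)$ otherwise. Then*

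$$
q(\delta)=\kappa\Big(\frac{\delta}{LR}\Big)^d,\qquad 0\le\delta\le LR,
$$

*is a uniform lower bound.*

The proof is in Section 3.1. We now turn to the main theorem.

**Theorem 2.5 (Kanamori and Takeda [8]).** *Suppose that Assumption 2.3 holds, and let $q$ be any uniform lower bound on $[0,B]$. Let $\epsilon\in(0,q(B))$, $\eta\in(0,1)$ and $N\ge N(\epsilon,\eta)$. Then*

$$
P^N\Big\{V(\hat x_N)\le\epsilon\ \text{ and }\ \max_{u\in\mathcal U}f(\hat x_N,u)\le q^{-1}(\epsilon)\Big\}\ \ge\ 1-\eta .
$$

*Proof.* By Theorem 2.2, it suffices to show that $V(x)\le\epsilon$ implies $\bar f(x)\le q^{-1}(\epsilon)$. If $q(\delta)>\epsilon$, then

$$
P\{f(x,u)>\bar f(x)-\delta\}\ >\ \epsilon\ \ge\ P\{f(x,u)>0\},
$$

which forces $\bar f(x)-\delta<0$. Take the infimum over such $\delta$. ■

For uniform $P$ and $\epsilon<\kappa$, Lemma 2.4 makes the bound explicit: $q^{-1}(\epsilon)=LR\,(\epsilon/\kappa)^{1/d}$.

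**Remark 2.6.** The statement in [8] speaks of an optimal solution, and inherits the selection convention from Calafiore and Campi. Some convention is necessary. Let $\mathcal X$ be the closed unit disc, let $c=0$, and let $P$ be uniform on $\mathcal U=[0,1]$. Take a Borel map $x\mapsto F_x$ from the unit circle onto the nonempty finite subsets of $\mathcal U$. Put $f(x,u)=\operatorname{dist}(u,F_x)$ on the circle and $f=0$ inside. Then $f$ is convex in $x$ and Assumption 2.3 holds. However, every sample equals some $F_x$, and this $x$ is optimal with $V(x)=1$.

## 3 Uniform Lower Bounds for the Tail Probability

In this section, Assumption 2.3 holds and $P$ is uniform on $\mathcal U$.

### 3.1 Evaluation by Dilation

*Proof of Lemma 2.4.* Let $\bar u$ maximize $f(x,\cdot)$. By (b), $f(x,u)>\bar f(x)-\delta$ whenever $u\in\mathcal U$ and $\|u-\bar u\|<\delta/L$. Since spheres have volume zero,

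$$
p(\delta,x)\ \ge\ \frac{\operatorname{Vol}(\mathcal U\cap S(\bar u,\delta/L))}{\operatorname{Vol}(\mathcal U)}. \tag{1}
$$

Let $C=\mathcal U$ if $\mathcal U$ is convex, and $C=S$ otherwise. Put $t=\delta/(LR)\in[0,1]$. The set $\bar u+t(C-\bar u)$ lies in $\mathcal U$, by convexity or by (a). It also lies within distance $tR=\delta/L$ of $\bar u$. Its volume is $t^d\operatorname{Vol}(C)$, so (1) gives $p(\delta,x)\ge\kappa t^d$. ■

This completes the proof of the main theorem and of the lemma that supports it.

### 3.2 Recovery of the Original Constants

The proof in [8] produces a particular uniform lower bound $q_0$, which the function in Lemma 2.4 does not always dominate. We now give a parameter-free bound that does. As in [8], and as in the classical interior cone condition for star-shaped domains [14, Chapter 11], we consider the cone from a point to $S$. Treating each ray separately removes the need for an auxiliary ball or a volume formula.

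Since $R\ge2r$, we may define

$$
\theta_0=\arcsin\frac r{R-r},\qquad 
\ell(\theta)=r\cos\theta+\sqrt{r^2-(R-r)^2\sin^2\theta}\quad(0\le\theta\le\theta_0).
$$

For a unit vector $e$, let $W$ be the set of points $\lambda v$ such that $v$ is a unit vector at an angle $\theta\le\theta_0$ from $e$ and $0\le\lambda\le\ell(\theta)$. The volume $\omega(s)=\operatorname{Vol}(W\cap S(0,s))$ does not depend on $e$.

**Lemma 3.1.** *For all $u\in\mathcal U$ and $s\ge0$, we have $\operatorname{Vol}(\mathcal U\cap S(u,s))\ge\omega(s)$. Hence, by (1),*

$$
\tilde q(\delta)=\frac{\omega(\delta/L)}{\operatorname{Vol}(\mathcal U)},\qquad 0\le\delta\le2rL,
$$

*is a uniform lower bound.*

*Proof.* Write $z-u=ae$ with $a\ge0$ and $\|e\|=1$. Since $z+re\in\mathcal U$, we have $a\le R-r$.

Suppose that $a\ge r$. For a unit vector $v$ at an angle $\theta\le\theta_0$ from $e$, put

$$
\lambda=a\cos\theta+\sqrt{r^2-a^2\sin^2\theta}\ \ge\ \ell(\theta).
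$$

Then $\|u+\lambda v-z\|^2=(\lambda-a\cos\theta)^2+a^2\sin^2\theta=r^2$, so $u+\lambda v\in S$. Thus $u+W\subset\operatorname{conv}(\{u\}\cup S)\subset\mathcal U$, which gives the claim.

Suppose that $a<r$. The same inclusion, applied to the point $w=z-re$ of $S$, gives $w+W\subset S$. Therefore

$$
\operatorname{Vol}(\mathcal U\cap S(u,s))\ge\operatorname{Vol}(S\cap S(u,s))\ge\operatorname{Vol}(S\cap S(w,s))\ge\omega(s).
$$

The middle inequality holds on every line parallel to $e$. On such a line the two balls cut out intervals, and moving the center from $w$ to $u$ preserves their lengths and brings their midpoints closer. ■

To state the bound of [8], let $V_d(s)$ be the volume of a ball of radius $s$. Let $\sigma(\phi)$ be the fraction of the unit sphere within angle $\phi$ of $e$, and put $D_d(s,r)=\operatorname{Vol}(S(0,s)\cap S(re,r))$. For $\alpha\in(0,1)$ and $\phi=\arcsin\frac{\alpha r}{R-\alpha r}$, formula (5) of [8] is

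$$
q_0(\delta)=\frac{\min\{\sigma(\phi)V_d(\delta/L),\ D_d(\delta/L,r)\}}{\operatorname{Vol}(\mathcal U)},\qquad
0\le\delta\le B_0=rL\Big(\frac{2\sqrt{1-\alpha}}{2-\alpha}+\sqrt{1-\alpha^2}\Big).
$$

**Corollary 3.2.** *For every $\alpha\in(0,1)$, we have $B_0\le2rL$ and $q_0\le\tilde q$ on $[0,B_0]$. In particular, Theorem 2.5 applies to $q_0$.*

*Proof.* We have $(R-r)\sin\phi\le\alpha r$, so $\phi\le\theta_0$. Also, $R\ge2r$ gives $\sin\phi\le\frac\alpha{2-\alpha}$, that is, $\cos\phi\ge\frac{2\sqrt{1-\alpha}}{2-\alpha}$. These two estimates give $B_0/L\le\ell(\phi)\le2r$. Since $\ell$ is decreasing, $W$ contains the spherical sector of half-angle $\phi$ and radius $\delta/L$ for every $\delta\le B_0$. This sector has volume $\sigma(\phi)V_d(\delta/L)$. ■

## 4 Worst-case Violation for Particular Uncertainty Sets

Kanamori and Takeda give separate estimates for the sets

$$
\mathcal U_k=\{u\in\mathbb R^d:\|u\|\le1,\ u_1,\dots,u_k\ge0\},\qquad 0\le k\le d.
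$$

Their Lemma 4.3 covers the ball $\mathcal U_0$. Their Lemma 4.4 covers $k\ge1$ in the range $\delta\le L/(\sqrt k+1)$, by constructing a sequence of bisecting hyperplanes. Folding the ball gives a shorter proof and removes this restriction.

**Lemma 4.1.** *Let $P$ be uniform on $\mathcal U=\mathcal U_k$, and suppose that Assumption 2.3(b) holds. Then*

$$
q_1(\delta)=\frac{D_d(\delta/L,1)}{V_d(1)},\qquad 0\le\delta\le2L,
$$

*is a uniform lower bound.*

*Proof.* For $k=0$, apply Lemma 3.1 with $r=1$ and $R=2$. Then $\ell(\theta)=2\cos\theta$ and $W=S(e,1)$, so $\omega(s)=D_d(s,1)$.

For general $k$, let $Y$ be uniform on $\mathcal U_0$. Obtain $Y'$ by replacing the first $k$ coordinates of $Y$ with their absolute values. Then $Y'$ is uniform on $\mathcal U_k$, and $\|Y'-\bar u\|\le\|Y-\bar u\|$ for every $\bar u\in\mathcal U_k$. Hence

$$
\Pr\{\|Y'-\bar u\|\le\delta/L\}\ \ge\ \Pr\{\|Y-\bar u\|\le\delta/L\}\ \ge\ q_1(\delta),
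$$

and (1) completes the proof. ■

## 5 Numerical Comparison

The test problem in [8] has a convex uncertainty set with $d=3$ and $L=4.01$, and uses the diameter bound $R=2\sqrt3$. The table compares the values of $q_0^{-1}(\epsilon)$ reported there with the bound from Lemma 2.4, rounded up. A dash means that $\epsilon$ is outside the admissible range.

| $\epsilon$ | $4.88\times10^{-2}$ | $7.14\times10^{-3}$ | $4.30\times10^{-3}$ | $5.69\times10^{-6}$ |
|---|---|---|---|---|
| $q_0^{-1}(\epsilon)$ from [8] | – | 4.04 | 3.42 | 0.37 |
| $LR\,\epsilon^{1/d}$ | 5.08 | 2.68 | 2.26 | 0.25 |

On this instance, the dilation bound improves on $q_0$ by using convexity. The bound $q_1$, which uses the exact shape of the set, remains better than both.

## 6 Concluding Remarks

The worst-case violation bound follows from Helly's theorem, a union bound and one dilation. The finer geometry in Sections 3.2 and 4 affects only the constants. Under Assumption 2.3 with a convex uncertainty set and uniform sampling, the bound $LR\,\epsilon^{1/d}$ holds for every $\epsilon\in(0,1)$. In that case the inscribed ball and the Monte Carlo volume estimate used in [8] are unnecessary.
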